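# Gradient Descent-Ascent Convexifies the Regularized Lagrangian for Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

The BestDICE estimator for off-policy evaluation keeps its density ratio nonnegative by squaring the output of a model, and trains that model by stochastic gradient descent-ascent. The square makes the objective nonconcave, and existing convergence theory avoids it. We prove a global, polynomial-time guarantee for this algorithm with arbitrary bounded features, a single step size, no projection, and a polynomially small random perturbation. Although each iterate is one square, the average of the iterates competes with every sum of squares of bounded trace, so the algorithm solves a semidefinite relaxation that it never forms. Under realizability the error is $\tilde O(T^{-1/4})$ after $T$ samples, and $\tilde O(T^{-1/2})$ if the relaxation is strictly feasible. In contrast, finding a single good iterate is NP-hard. We also show that the dynamics can fail if the square is replaced by an exponential or softplus, or the dual regularizer by a primal one.

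## 1 Introduction

Off-policy evaluation (OPE) asks for the value of a target policy from transitions that were logged under other, possibly unknown, policies. The distribution correction estimation (DICE) family approaches it by learning the ratio between the target policy's state-action distribution and the data distribution (Nachum et al., 2019; Zhang et al., 2020a,b). The ratio is trained against a critic, which looks for violations of the Bellman flow equation.

Yang et al. (2020) organized these methods as regularized Lagrangians of one linear program and compared the design choices experimentally. Their recommendation, BestDICE, regularizes the ratio, imposes normalization, enforces positivity by squaring the model's output, and reads the policy value off the ratio.

Their analysis describes exact saddle points without function approximation. It does not say whether stochastic gradient descent-ascent (SGDA) finds such a point, and there is good reason for doubt. Once the output is squared, even a linear model turns the flow equation into a system of quadratic equations. Zhang et al. (2020b) dropped positivity in order to recover a convex-concave problem with a convergence proof.

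We show that SGDA evaluates the policy without having to find a saddle point. While the ratio sits at an incorrect solution, the unregularized critic keeps accumulating the violation. Because the ratio is quadratic in its parameters, a large enough critic makes that solution unstable, provided some sum of squares does better. The iterates may then move forever, but their violations cancel on average. Theorem 1 makes this quantitative. It holds for every discount factor in $[0,1]$, and its general form requires neither Bellman completeness nor any matrix to be invertible. It also shows that a rank-one factorization, trained by descent-ascent, solves general semidefinite feasibility problems.

We then examine the design choices one at a time. Averaging cannot be avoided unless NP = RP. The primal and Lagrangian estimates diverge under misspecification, while the dual estimate remains controlled. Primal regularization creates stable wrong answers, and the usual alternatives to the square create traps. Together these results give a mathematical account of the configuration that Yang et al. found by experiment.

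## 2 Background

### 2.1 Policy Evaluation

Write $x=(s,a)$ for a state-action pair. The target policy $\pi$ induces an initial distribution $\mu_0$ and a transition operator $\mathcal P^\pi$ on such pairs, with transpose $\mathcal P^\pi_*$. For $\gamma\in[0,1]$, the visitation $d^\pi$ is the probability distribution satisfying

$$d^\pi=(1-\gamma)\mu_0+\gamma\,\mathcal P^\pi_* d^\pi. \tag{1}$$

When $\gamma=1$ we assume that it exists and is unique. The reward satisfies $|r(x)|\le1$, and the policy value is $\rho(\pi)=\mathbb E_{d^\pi}[r]$.

The data are independent samples $z=(x^0,x,r(x),x')$, where $x^0\sim\mu_0$, $x\sim d^{\mathcal D}$ and $x'\sim\mathcal P^\pi(\cdot\mid x)$. The distribution $d^{\mathcal D}$ is unknown. Unsubscripted expectations are over $z$. We write $\zeta^*=d^\pi/d^{\mathcal D}$ when this ratio exists.

### 2.2 The Regularized Lagrangian

With quadratic regularizers, the objective of Yang et al. (2020) is

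$$\mathcal L=(1-\gamma)\mathbb E[Q(x^0)]+\lambda+\mathbb E\big[\zeta(x)\big(\alpha_R\, r(x)+\gamma Q(x')-Q(x)-\lambda\big)\big]+\tfrac{\alpha_Q}2\mathbb E[Q(x)^2]-\tfrac{\alpha_\zeta}2\mathbb E[\zeta(x)^2]. \tag{2}$$

It is maximized over the dual variable $\zeta\ge0$ and minimized over the primal variables $(Q,\lambda)$. BestDICE takes $\alpha_Q=0$, $\alpha_\zeta=1$ and $\alpha_R\in\{0,1\}$, and we use these values unless stated otherwise. We parametrize

$$\zeta_\theta(x)=\langle\theta,\phi(x)\rangle^2,\qquad Q_\omega(x)=\langle\omega,\psi(x)\rangle .$$

Here $\phi(x)\in\mathbb R^p$, and $\psi(x)$ lies in a separable Hilbert space, so kernel critics are included. We assume $\|\phi\|,\|\psi\|\le1$. Other bounds only change the constants.

Call $w=(\omega,\lambda)$ the *critic*, and associate with each sample the vectors

$$c=\big((1-\gamma)\psi(x^0),\,1\big),\qquad b=\big(\gamma\psi(x')-\psi(x),\,-1\big).$$

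Then $\|c\|\le3$ and $\|(b,r)\|\le3$. The *flow residual* of a ratio and the *Bellman residual* of a critic are

$$F(\zeta)=\mathbb E[c+\zeta(x)\,b],\qquad \mathcal B_w=r+\gamma\mathcal P^\pi Q_\omega-Q_\omega-\lambda .$$

By (1), $F(\zeta^*)=0$. The last coordinate of $F(\zeta)$ is $1-\mathbb E[\zeta]$. A standard calculation (cf. Uehara et al., 2020) converts flow residual into value error.

**Lemma 1.** *For every integrable $\zeta\ge0$ and every $w$,*

$$|\mathbb E[\zeta r]-\rho(\pi)|\le\|w\|\,\|F(\zeta)\|+\big(2+\|F(\zeta)\|\big)\|\mathcal B_w\|_\infty .$$

*Proof.* Let $\bar c=\mathbb E[c]$. By definition, $\mathbb E[\zeta r]+\langle w,F(\zeta)\rangle=\langle w,\bar c\rangle+\mathbb E[\zeta\mathcal B_w]$. By (1), $\rho(\pi)=\langle w,\bar c\rangle+\mathbb E_{d^\pi}[\mathcal B_w]$. Subtract, and use $\mathbb E|\zeta|=\mathbb E[\zeta]\le1+\|F(\zeta)\|$. ∎

## 3 A Global Guarantee for BestDICE

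### 3.1 The Algorithm and Its Semidefinite Relaxation

At step $t=0,\dots,T-1$ we draw a sample $z_t$, with associated $\phi_t,b_t,c_t,r_t$. Put

$$u_t=\langle\theta_t,\phi_t\rangle,\qquad \zeta_t=u_t^2,\qquad g_t=\alpha_Rr_t+\langle w_t,b_t\rangle-\zeta_t .$$

Simultaneous SGDA on (2), with a small perturbation, is

$$\theta_{t+1}=\theta_t+2\eta\,g_tu_t\phi_t+\sigma\xi_{t+1},\qquad w_{t+1}=w_t-\eta\,(c_t+\zeta_tb_t). \tag{3}$$

The $\xi_t$ are independent and uniform on the unit ball of $\mathbb R^p$. We start from $w_0=0$ and $\theta_0=\theta_{\rm init}+\sigma\xi_0$, for any $\|\theta_{\rm init}\|\le1$. Some perturbation is needed to cover every initialization, since $\theta=0$ is otherwise absorbing. The outputs are the averaged ratio and the running dual estimate,

$$\bar\zeta=\frac1T\sum_{t<T}\zeta_{\theta_t},\qquad \hat\rho_\zeta=\frac1T\sum_{t<T}\zeta_tr_t .$$

We compare $\bar\zeta$ with the sums of squares

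$$\mathcal S_B=\{x\mapsto\phi(x)^\top M\phi(x):\ M\succeq0,\ \operatorname{tr}M\le B\},\qquad \epsilon_B=\min_{\zeta\in\mathcal S_B}\|F(\zeta)\| .$$

This class is indexed by $p(p+1)/2$ parameters, and the model $\zeta_\theta$ represents only its rank-one members. If $\zeta^*\in\mathcal S_B$, then $\epsilon_B=0$.

Define $G(w)=\mathbb E[\langle w,b\rangle\,\phi\phi^\top]$ and $\Lambda(w)=\max\{0,\lambda_{\max}(G(w))\}$. Maximizing a linear function of $M$ gives

$$h(w):=\max_{\zeta\in\mathcal S_B}\langle w,F(\zeta)\rangle=\langle w,\bar c\rangle+B\Lambda(w)\ \ge\ -\epsilon_B\|w\|. \tag{4}$$

Let $\mathcal W$ be the span of all possible values of $b$ and $c$, which contains every $w_t$. For $\nu>0$, call the problem *$\nu$-strictly feasible* if $\mathbb E[\phi\phi^\top]\succeq\nu I$ and $h(w)\ge\nu\|w\|$ on $\mathcal W$. For a finite-dimensional critic, the second condition holds for some $B$ and $\nu$ whenever some $M\succ0$ has zero residual and $G$ is injective on $\mathcal W$: move $M$ slightly in the direction $G(w)$.

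### 3.2 Convergence of the Averaged Ratio

**Theorem 1.** *Let $B\ge1$, $\delta\in(0,1)$, $0<\sigma\le T^{-2}$ and $\tau:=\eta T\ge1$. Put*

$$L=\log\frac{40\,pT^4}{\sigma\delta},\qquad K=(601\,BL)^2 .$$

*Suppose that one of the following holds.*

* *(i) For some $\epsilon\ge\epsilon_B$, we have $\eta L(K\tau+\epsilon^2\tau^2)\le10^{-4}$. In this case put $\Delta=4\epsilon+5\sqrt{K/\tau}$.*
* *(ii) The problem is $\nu$-strictly feasible and $\eta LK^2\le10^{-4}\nu^2$. In this case put $\Delta=30\sqrt{KL/T}+3K/(\nu\tau)$.*

*Then, with probability at least $1-\delta$, algorithm (3) satisfies*

$$\|F(\bar\zeta)\|\le\Delta\qquad\text{and}\qquad|\hat\rho_\zeta-\rho(\pi)|\le\inf_w\Big\{(1+\|w\|)\,\Delta+(2+\Delta)\,\|\mathcal B_w\|_\infty\Big\}.$$

The proof is in Appendix A. With $\sigma=T^{-2}$, the theorem covers three regimes.

* **Realizable.** If $\zeta^*\in\mathcal S_B$, the step size $\eta=10^{-2}(KLT)^{-1/2}$ gives $\Delta=\tilde O(B^{3/2}T^{-1/4})$.
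* **Misspecified.** For $\epsilon_B\le\epsilon\le1$, taking $\tau=K/\epsilon^2$ gives $\Delta=9\epsilon$ after $\tilde O(B^6/\epsilon^4)$ samples.
* **Strictly feasible.** A step size that depends only logarithmically on $T$ gives $\Delta=\tilde O\big(B/\sqrt T+B^6/(\nu^3T)\big)$. The leading term does not involve $\nu$, and $T^{-1/2}$ is already optimal for estimating a mean.

Suppose that $\gamma<1$ and $Q^\pi=Q_\omega+\text{const}$. Then $\mathcal B_w=0$ for a suitable $\lambda$ with $|\lambda|\le1+2\|\omega\|$, and the value error is $O((1+\|\omega\|)\Delta)$. The horizon therefore enters only through $B$, $\|\omega\|$ and $\nu$. The explicit dependence on $p$ is logarithmic, and there is none on the dimension of the critic.

**Remark (Learned features):** The map $\phi$ may be the last hidden layer of a network. Suppose that every $\lceil1/\eta\rceil$ steps it is replaced by a new map of norm at most one, chosen by any procedure from the samples and iterates of earlier steps. Then part (i) still holds, with $\epsilon_B$ replaced by its average over the $T$ steps. Appendix A includes this case.

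**Remark (Semidefinite programming):** The bound on $F(\bar\zeta)$ uses only that the tuples $(\phi_t,b_t,c_t,r_t)$ are i.i.d. and bounded. After rescaling, any finite system of linear equations in a symmetric matrix can be written as $\mathbb E[c+(\phi^\top M\phi)\,b]=0$. Thus (3) solves bounded-trace semidefinite feasibility problems, with $\frac1T\sum_t\theta_t\theta_t^\top$ as the approximate solution.

### 3.3 Outline of the Argument

The critic is a running sum of violations, so $F(\bar\zeta)\approx-w_T/\tau$. It suffices to show that $w$ grows slowly. Consider the energy

$$\mathcal E=\tfrac12\|w\|^2+\tfrac14\|\theta\|^2 .$$

Since $\zeta_\theta$ is homogeneous of degree two, the interaction between the players cancels from the energy. Along the *mean flow* $\dot\theta=\nabla_\theta\mathcal L$, $\dot w=-\nabla_w\mathcal L$,

$$\dot{\mathcal E}=-\langle w,\bar c\rangle+\alpha_R\mathbb E[\zeta_\theta r]-\mathbb E[\zeta_\theta^2]. \tag{5}$$

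By (4), the first term is at most $\epsilon_B\|w\|+B\Lambda(w)$.

A large value of $\Lambda(w)$ gives the update of $\theta$ a strongly unstable direction. The perturbation would then be amplified beyond what the energy allows. Hence $\Lambda$ is, on average, at most a logarithmic multiple of $1+\zeta_t$. The dual regularizer, which is the last term of (5), absorbs this. When $\epsilon_B=0$, the energy therefore grows at most linearly in $\tau$, and $\|w_T\|/\tau$ is of order $\tau^{-1/2}$.

## 4 Which Choices Matter

We now change one ingredient at a time. Call an instance *exactly realizable* if $\zeta^*=\zeta_{\theta^*}$ for some $\theta^*$ and $\mathcal B_w=0$ for some $w$. The table summarizes the results, which are proved in Appendix B. Its last three rows concern the mean flow.

| Ingredient | Alternative | Consequence |
|---|---|---|
| Averaged ratio | A single iterate | NP-hard to find |
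| Dual estimator | Primal or Lagrangian estimator | Diverges under misspecification |
| Dual regularizer | Primal regularizer | Stable wrong equilibrium |
| Square | Exponential or softplus | Can be trapped forever |
| Normalization | No $\lambda$ | Can collapse at $\gamma=1$ |

### 4.1 Choice of Iterate

Theorem 1 has no last-iterate analogue, even when the model contains the true ratio.

**Theorem 2.** *Fix a rational $\gamma\in[0,1]$. Consider explicitly given, exactly realizable instances with $N$ states and $\|\theta^*\|^2\le N$. Unless NP = RP, no randomized polynomial-time algorithm finds, on every such instance and with probability at least $1/2$, a vector $\theta$ with $\|F(\zeta_\theta)\|\le1/(200N)$.*

Residuals can be computed on these instances, so the same obstruction applies to the best of polynomially many iterates. By Theorem 1, their average reaches this accuracy in polynomially many steps.

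### 4.2 Choice of Estimator

The running primal and Lagrangian estimates are

$$\hat\rho_Q=\frac1T\sum_t\langle w_t,c_t\rangle,\qquad \hat\rho_{Q,\zeta}=\hat\rho_\zeta+\frac1T\sum_t\langle w_t,c_t+\zeta_tb_t\rangle .$$

Let $\epsilon_\infty=\inf_B\epsilon_B$.

**Theorem 3.** *With fixed features, on the event of Theorem 1(i),*

$$\hat\rho_Q\le4-\tfrac12\tau\epsilon_\infty^2,\qquad \hat\rho_{Q,\zeta}\le\hat\rho_\zeta+4-\tfrac12\tau\epsilon_\infty^2 .$$

If $\epsilon_\infty>0$, longer training drives both estimates to $-\infty$, while the bound on the dual estimate improves. This happens although the Lagrangian estimate is doubly robust at an exact saddle point.

### 4.3 Choice of Regularization

The GenDICE configuration also uses positivity and normalization, but it regularizes the critic. This stops the critic from growing until it dislodges a wrong ratio.

**Theorem 4.** *Let $\gamma\in[0,1]$, $\alpha_Q>0$ and $\alpha_\zeta=\alpha_R=0$. There is a finite, exactly realizable instance whose mean flow has an exponentially stable equilibrium with $\mathbb E[\zeta_\theta r]\ne\rho(\pi)$.*

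### 4.4 Choice of Redundant Constraints

**Positivity.** One could instead enforce positivity by setting $\zeta_\theta=f(\langle\theta,\phi\rangle)$, with $f$ an exponential or softplus. The guarantee then fails.

**Theorem 5.** *Let $\gamma\in[0,1]$. Let $f:\mathbb R\to[0,\infty)$ be real-analytic and not a polynomial, with $\inf f<1<\sup f$. There is a finite, exactly realizable instance with scalar features, and an interval of initial values $\theta_0$, on which the BestDICE mean flow started at $w_0=0$ satisfies*

$$\inf_{t\ge0}\big(\mathbb E[\zeta_{\theta_t}r]-\rho(\pi)\big)>0 .$$

*This remains true if any disturbance of size at most one is added to $\dot\theta$.*

**Normalization.** Without $\lambda$, we have $c=0$ when $\gamma=1$. For $\alpha_R=0$, equation (5) then gives $\int_0^\infty\mathbb E[\zeta_{\theta_t}^2]\,dt<\infty$. The averaged dual estimate tends to zero whatever the policy value is. With $\lambda$, Theorem 1 holds on the whole range $\gamma\in[0,1]$.

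## 5 Related Work

Stationary ratio estimation for OPE was developed by Liu et al. (2018), Nachum et al. (2019), Uehara et al. (2020) and Zhang et al. (2020a). The statistical analyses in this line either assume an optimization oracle or carry the optimization error as a separate term. GradientDICE (Zhang et al., 2020b) has a convergence proof for linear ratios that may be negative. More recently, van der Laan and Kallus (2026) estimated the ratio by a sequence of fitted Kullback–Leibler projections. Their method needs no critic, so its approximation assumptions are weaker than those of Lemma 1. Our contribution concerns optimization. To our knowledge, Theorem 1 is the first global finite-time guarantee for descent-ascent on the nonconcave DICE objective with shared features.

For general nonconvex-concave problems, two-timescale descent-ascent finds stationary points (Lin et al., 2020), which need not satisfy the constraints. Recent last-iterate results for stochastic methods require convex-concave or monotone structure (Zheng et al., 2026; Kim and Alacaoglu, 2026). With one-hot features, squaring turns gradient flow into entropic mirror descent (Amid and Warmuth, 2020), and Garber (2023) gives a related regret bound for Oja's algorithm with commuting matrices. With shared features the matrices $G(w_t)$ need not commute, so these reductions do not apply.

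Bounding average infeasibility by the size of the multiplier is classical (Nedić and Ozdaglar, 2009). Mixtures of iterates are known to solve nonconvex constrained problems when a global best-response oracle is available (Cotter et al., 2019). Semidefinite solvers that average rank-one matrices obtain them from eigenvector or matrix-exponential subroutines (Hazan, 2008; Carmon et al., 2019; Yurtsever et al., 2021). Theorem 1 shows that one stochastic gradient step per round suffices. By comparison, local minimization of a Burer–Monteiro factorization with $m$ constraints needs rank about $\sqrt{2m}$ to exclude spurious solutions generically (Boumal et al., 2016; Waldspurger and Waters, 2020).

Sums of squares as models of nonnegative functions are studied by Marteau-Ferey et al. (2020). Our Lemma 3 adapts the coupling argument of Jin et al. (2017) to a two-player system that has no descent function. Its estimate for random matrix products is a simple instance of the theory of Huang et al. (2022).

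## 6 Conclusion

With a squared ratio and a dual regularizer, descent-ascent solves a convex relaxation of off-policy evaluation on average, including on instances where fitting the model itself is NP-hard. Several natural changes to this configuration destroy the guarantee.

Our analysis uses plain stochastic gradients rather than Adam, keeps the critic's features fixed, and lets the ratio's features change only intermittently. We do not know whether random initialization can replace the perturbation, or whether the rate $T^{-1/4}$ is tight without strict feasibility.

# Appendix

## A Proof of Theorem 1

Throughout, $R\ge1$ is a deterministic radius, chosen in Section A.4, such that

$$\eta R^2L\le10^{-3}. \tag{6}$$

Since $L>3$, we have $\eta R^2\le1/3000$. Since $\tau\ge1$, we have $\sigma\le\eta^2$ and $R\le\sqrt T$.

Let $\mathcal E_t=\frac12\|w_t\|^2+\frac14\|\theta_t\|^2$, so that $\mathcal E_0\le1$. Call a time $t$ *bounded* if $\mathcal E_t\le R^2$. At a bounded time,

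$$\|w_t\|\le\sqrt2R,\quad \zeta_t\le4R^2,\quad |g_t|\le10R^2,\quad \|\theta_{t+1}-\sigma\xi_{t+1}\|\le3R,\quad\|\theta_{t+1}\|\le4R. \tag{7}$$

Write $\mathbb E_t$ for expectation given $z_0,\dots,z_{t-1},\xi_0,\dots,\xi_t$, and put $m_t=\mathbb E_t[\zeta_t^2]$.

We use the Bernstein form of Theorem 3.4 of Pinelis (1994), applied to a martingale stopped before its conditional variance exceeds $V$.

**Fact.** *Let $X_t$ be a finite sequence of martingale differences in a separable Hilbert space, with $\|X_t\|\le U$. For fixed $V$, the probability that both $\sum_t\mathbb E_t\|X_t\|^2\le V$ and $\|\sum_tX_t\|>\sqrt{2VL}+UL$ is at most $2e^{-L}$.*

### A.1 The Energy Inequality

**Lemma 2.** *At every bounded time, $\ \mathcal E_{t+1}-\mathcal E_t\le\eta\big(1-\langle w_t,c_t\rangle-\frac12\zeta_t^2\big)$.*

*Proof.* First omit the perturbation and expand the two squares. The terms $\pm\eta\zeta_t\langle w_t,b_t\rangle$ cancel, and the increment is

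$$\eta\big(-\langle w_t,c_t\rangle+\alpha_Rr_t\zeta_t-\zeta_t^2\big)+\tfrac{\eta^2}2\|c_t+\zeta_tb_t\|^2+\eta^2g_t^2\zeta_t\|\phi_t\|^2 .$$

The second term is at most $9\eta^2(1+\zeta_t^2)$. For the third, (7) gives

$$g_t^2\le3(1+18R^2+\zeta_t^2)\le57R^2+12R^2\zeta_t .$$

The perturbation adds at most $\frac32R\sigma+\frac14\sigma^2\le0.01\eta$. By (6), the total is at most

$$\eta\big(-\langle w_t,c_t\rangle+0.02+1.06\,\zeta_t-0.97\,\zeta_t^2\big).$$

Finally, $0.02+1.06\,\zeta-0.47\,\zeta^2\le1$ for all $\zeta$. ∎

### A.2 Instability Cannot Persist

Put $a_t=\eta(1+\zeta_t)$ and $\kappa=1/144$. For integers $0\le s<k\le T$, call the interval $[s,k)$ *short* if all its times are bounded and $\sum_{s\le t<k}a_t\le\kappa$. On a short interval,

$$\eta(k-s)\le\kappa,\qquad \|w_t-w_s\|\le3\kappa\quad(s\le t\le k). \tag{8}$$

**Lemma 3.** *With probability at least $1-34\delta/40$, every short interval $[s,k)$ satisfies $\eta(k-s)\Lambda(w_s)\le L$.*

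*Proof.* Fix $s<k$ and put $n=k-s$. Condition on the samples and perturbations with index less than $s$. This determines $w_s$ and $\theta_s-\sigma\xi_s$. Write $\Lambda=\Lambda(w_s)$. A violation requires

$$\eta n\le\kappa,\qquad\|w_s\|\le\sqrt2R,\qquad\eta n\Lambda>L .$$

Assume these three conditions. We bound the conditional probability that $[s,k)$ is short.

*Step 1: the dynamics with the critic frozen.* Let $v$ be a unit top eigenvector of $G(w_s)$. Define

$$\beta=1+2\eta\Lambda,\qquad A_t=\frac{I+2\eta\langle w_s,b_t\rangle\phi_t\phi_t^\top}{\beta},\qquad \bar A=\frac{I+2\eta G(w_s)}\beta,\qquad \Phi_{j,i}=A_{j-1}\cdots A_i,$$

with $\Phi_{i,i}=I$. Since $2\eta\|G(w_s)\|\le1$, we have $\|\bar A\|\le1$, $\bar Av=v$ and $\beta^n\ge e^{\eta n\Lambda}>e^L$. The matrices $A_t$ are independent with mean $\bar A$, and $\|A_t-\bar A\|_F\le17\eta R$.

For $s\le i<j\le k$, telescoping gives

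$$\Phi_{j,i}-\bar A^{\,j-i}=\sum_{t=i}^{j-1}\bar A^{\,j-1-t}(A_t-\bar A)\,\Phi_{t,i}.$$

Multiply the $t$-th summand by the indicator of $\|\Phi_{t,i}\|\le3/2$. The resulting terms are martingale differences of Frobenius norm at most $U=26\eta R$. Apply the Fact with $V=nU^2$. Except with probability $2e^{-L}$, their sum has norm at most

$$26\sqrt{2\kappa\,\eta R^2L}+26\,\eta RL\le\tfrac12 .$$

Take a union bound over $(i,j)$. Induction on $j$ then shows that all the indicators equal one. Hence, outside an event of probability $2T^2e^{-L}$,

$$\|\Phi_{j,i}\|\le\tfrac32\quad(s\le i\le j\le k),\qquad\|\Phi_{k,s}v\|\ge\tfrac12. \tag{9}$$

Whether (9) holds does not depend on $\xi_s$.

*Step 2: coupling two runs.* Fix samples for which (9) holds, and fix all perturbations except $\xi_s$. Take two values of $\xi_s$ that differ by a multiple of $v$, and suppose that $[s,k)$ is short in both resulting runs. Mark the second run with primes, and put

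$$y_t=\theta_t-\theta_t',\qquad q_t=w_t-w_t',\qquad \bar a_t=a_t+a_t'.$$

Then $y_s$ is parallel to $v$, $q_s=0$ and $\sum_t\bar a_t\le2\kappa$. Subtracting the updates gives $y_{t+1}=\beta A_ty_t+e_t$, where

$$e_t=2\eta\Big[\big(\alpha_Rr_t+\langle w_t-w_s,b_t\rangle-u_t^2-u_tu_t'-u_t'^2\big)\langle y_t,\phi_t\rangle+\langle q_t,b_t\rangle u_t'\Big]\phi_t .$$

By (8), together with $2\eta|u_t|\le a_t$ and $2\eta|u_t'|\le a_t'$,

$$\|e_t\|\le3\bar a_t(\|y_t\|+\|q_t\|),\qquad \|q_{t+1}-q_t\|\le\tfrac32\bar a_t\|y_t\| .$$

Let $Y=\max_{s\le t\le k}\beta^{s-t}\|y_t\|$. Since $\beta\ge1$, the second inequality gives $\beta^{s-t}\|q_t\|\le3\kappa Y\le Y$. The first then gives $\sum_t\beta^{s-t}\|e_t\|\le12\kappa Y$. Unrolling the recursion and using (9), for $s\le j\le k$,

$$\big\|\beta^{s-j}y_j-\Phi_{j,s}y_s\big\|\le\sum_{t=s}^{j-1}\|\Phi_{j,t+1}\|\,\beta^{s-t-1}\|e_t\|\le18\kappa Y=Y/8 .$$

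Thus $Y\le\frac32\|y_s\|+Y/8$, so $Y\le2\|y_s\|$. Taking $j=k$ gives $\beta^{-n}\|y_k\|\ge\frac14\|y_s\|$. But $\|y_k\|\le8R$ by (7). Therefore

$$\|y_s\|\le32Re^{-L}.$$

*Step 3: volume.* By Step 2, the set of values of $\xi_s$ that make $[s,k)$ short meets each line parallel to $v$ in a set of diameter at most $32Re^{-L}/\sigma$. The ratio of the volumes of the unit balls in dimensions $p-1$ and $p$ is at most $\sqrt p$. By Fubini's theorem, the set has probability at most $32R\sqrt p\,e^{-L}/\sigma$.

Summing over $(s,k)$, the total failure probability is at most

$$T^2\big(2T^2+32R\sqrt p/\sigma\big)e^{-L}\le34\delta/40 .\qquad ∎$$

### A.3 The Drift Inequality

**Lemma 4.** *With probability at least $1-37\delta/40$, every interval $[s,k)$ of bounded times satisfies*

$$\mathcal E_k+\eta\sum_{t=s}^{k-1}\Big(h(w_t)+\frac{m_t}8-K\Big)\le\mathcal E_s+K+\frac{R^2}{100}. \tag{10}$$

*Proof.* Put $\ell=1+\eta(k-s)$. All sums are over $[s,k)$, and we work on the event of Lemma 3.

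At a bounded time, $a_t\le5\eta R^2\le\kappa/2$. Partition $[s,k)$ greedily into maximal short intervals. On every piece but the last, the $a_t$ sum to more than $\kappa/2$. There are therefore at most $1+288\sum a_t$ pieces.

The function $\Lambda$ is 3-Lipschitz. By (8) and Lemma 3, each piece contributes at most $L+9\kappa^2\le2L$ to $\eta\sum\Lambda(w_t)$. Hence

$$\eta\sum\Lambda(w_t)\le600L\Big(\ell+\eta\sum\zeta_t\Big). \tag{11}$$

We need two further estimates. To prove each, we first multiply its summands by the indicator that $t$ is bounded, which is predictable.

First, the Fact with $U=9\eta R$ and $V=(k-s)U^2$, together with (6), shows that except with probability $2e^{-L}$,

$$\eta\sum\langle w_t,\bar c-c_t\rangle\le\ell. \tag{12}$$

Second, $\zeta_t^2\le16R^4$ at bounded times, and $e^{-y}\le1-y/2$ on $[0,1]$. So the partial sums in $\exp\big(\sum(m_t/2-\zeta_t^2)/(16R^4)\big)$ define a supermartingale. By Markov's inequality, except with probability $e^{-L}$,

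$$\sum m_t\le2\sum\zeta_t^2+32R^4L. \tag{13}$$

A union bound over intervals for (12) and (13) costs $3T^2e^{-L}\le3\delta/40$.

Now sum Lemma 2, and use (12), (4) and (11) in that order:

$$\mathcal E_k-\mathcal E_s\le2\ell-\eta\sum h(w_t)+600BL\Big(\ell+\eta\sum\zeta_t\Big)-\frac\eta2\sum\zeta_t^2 .$$

Since $600BL\,\zeta\le\zeta^2/4+(600BL)^2$, the right side is at most

$$K\ell-\eta\sum h(w_t)-\frac\eta4\sum\zeta_t^2 .$$

Inequality (13) and $4\eta R^4L\le R^2/100$ now give (10). ∎

*Learned features.* If $\phi$ changes every $\lceil1/\eta\rceil$ steps, define $G$, $\Lambda$, $h$ and $\zeta_{\theta_t}$ using the current map. The map in force at time $s$ does not depend on $\xi_s$, so Lemma 3 applies to short intervals on which it does not change. Cutting the partition also at the change times leaves at most $2+\eta(k-s)+288\sum a_t$ pieces. Thus (11) and (10) hold with the same constants. Case (i) below uses $\epsilon_B$ only through its sum over time.

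### A.4 Completing the Proof

Let $Z_t=(c_t+\zeta_tb_t,\ \zeta_tr_t)$, and let $X_t$ equal $Z_t-\mathbb E_tZ_t$ at bounded times and zero otherwise. Then

$$\|X_t\|\le30R^2,\qquad \mathbb E_t\|X_t\|^2\le18(1+m_t).$$

If all times are bounded, the critic update in (3) gives

$$S:=\frac1T\sum_{t<T}X_t=\Big(-\frac{w_T}\tau-F(\bar\zeta),\ \ \hat\rho_\zeta-\mathbb E[\bar\zeta r]\Big). \tag{14}$$

We work on the event of Lemma 4 and apply the Fact once more, to $S$. The total failure probability is below $\delta$.

**Case (i).** Take $R^2=8(K\tau+\epsilon^2\tau^2)$, which satisfies (6). Suppose all times before $k$ are bounded. By (4),

$$-\eta\sum_{t<k}h(w_t)\le\sqrt2\,\epsilon R\tau\le\tfrac12R^2+\epsilon^2\tau^2 .$$

So (10) with $s=0$ gives

$$\mathcal E_k+\frac\eta8\sum_{t<k}m_t\le3K\tau+\epsilon^2\tau^2+0.51R^2\le R^2 .$$

By induction, all times up to $T$ are bounded, and $\sum_tm_t\le8R^2/\eta$. Since also $T\le R^2/\eta$, the Fact applies with $V=162R^2/\eta$. It gives

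$$\|S\|\le\frac{18\sqrt{\eta R^2L}+30\,\eta R^2L}{\tau}\le\frac1\tau. \tag{15}$$

By (14), $\|F(\bar\zeta)\|\le(\sqrt2R+1)/\tau\le\Delta$.

**Case (ii).** Take $R=2K/\nu$, which satisfies (6). Note that $\nu\le1$. Strict feasibility and Jensen's inequality give

$$h(w_t)\ge\nu\|w_t\|,\qquad m_t\ge\nu^2\|\theta_t\|^4 .$$

If $\mathcal E_t>K^2/\nu^2$, then $\|w_t\|>K/\nu$ or $\|\theta_t\|^2>2K^2/\nu^2$. In either case the $t$-th summand of (10) is nonnegative.

Suppose all times before $k$ are bounded. Let $s<k$ be the last time with $\mathcal E_s\le K^2/\nu^2$, which exists because $\mathcal E_0\le1$. Only the summand $t=s$ in (10) can be negative, and it is at least $-K$. Hence

$$\mathcal E_k\le K^2/\nu^2+2K+R^2/100\le R^2 .$$

By induction, all times up to $T$ are bounded. Applying (10) to $[0,T)$ gives $\sum_tm_t\le24KT$. The Fact with $V=450KT$ then gives

$$\|S\|\le30\sqrt{KL/T}+0.03/\tau .$$

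Since $\|w_T\|\le2\sqrt2K/\nu$, equation (14) yields $\|F(\bar\zeta)\|\le\Delta$.

In both cases $|\hat\rho_\zeta-\mathbb E[\bar\zeta r]|\le\|S\|\le\Delta$. Lemma 1 applied to $\bar\zeta$ completes the proof. ∎

## B Proofs for Section 4

The three constructions use *reset chains*. These have one action, and the next state is drawn from $\mu_0$ regardless of the current state, so $d^\pi=\mu_0$ for every $\gamma$. If in addition $\mathbb E_{\mu_0}[\psi]=0$, then

$$F(\zeta)=\big(-\mathbb E[\zeta\psi],\ 1-\mathbb E[\zeta]\big). \tag{16}$$

In that case, any reward $r=\langle\omega,\psi\rangle$ has $\rho(\pi)=0$ and $\mathcal B_{(\omega,0)}=0$.

### B.1 Proof of Theorem 2

We reduce from one-in-three 3SAT without negated literals, which is NP-complete (Garey and Johnson, 1979, problem LO4). A formula on variables $1,\dots,n$ is satisfiable exactly when some $y\in\{\pm1\}^{\{0,\dots,n\}}$ has

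$$y_0+y_i+y_j+y_k=0\quad\text{for every clause }\{i,j,k\}.$$

Indeed, we may take $y_0=1$, and the equation then says that exactly one of the other three signs is positive.

Create one state for each $i\in\{0,\dots,n\}$, with $\phi=e_i$. Create one state for each clause, with $\phi=(e_0+e_i+e_j+e_k)/2$. Let $N$ be the total number of states. Take a reset chain with $d^{\mathcal D}$ uniform, $\mu_0$ uniform on the first $n+1$ states, one-hot $\psi$, and zero reward.

Then $\zeta^*$ equals $C=N/(n+1)\ge1$ on the first $n+1$ states and vanishes on the clause states. If the formula is satisfiable, the instance is exactly realizable with $\theta^*=\sqrt C\,y$, and $\|\theta^*\|^2=N$.

The coordinate of $F(\zeta)$ at state $x$ is

$$\frac{\zeta^*(x)-\zeta(x)}N-\gamma\mu_0(x)\,\big(1-\mathbb E[\zeta]\big).$$

So $\|F(\zeta_\theta)\|\le1/(200N)$ implies $\|\zeta_\theta-\zeta^*\|_\infty\le0.01$. Put $y_i=\operatorname{sign}\theta_i$. Then $|\theta_i-\sqrt C\,y_i|\le0.01$ for all $i$, and $|\theta_0+\theta_i+\theta_j+\theta_k|\le0.2$ for every clause. The integer $y_0+y_i+y_j+y_k$ therefore has absolute value at most $0.24$, so it is zero. Running the assumed algorithm and checking $y$ would place the problem in RP. ∎

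### B.2 Proof of Theorem 3

The ratio $\bar\zeta$ is a sum of squares, so $\|F(\bar\zeta)\|\ge\epsilon_\infty$. By (14) and (15), $\|w_T\|\ge\tau\epsilon_\infty-1$. Since $\epsilon_\infty\le\|F(0)\|\le\sqrt2$,

$$\frac{\|w_T\|^2}{2\tau}\ge\tfrac12\tau\epsilon_\infty^2-\sqrt2. \tag{17}$$

All times are bounded, so summing Lemma 2 gives

$$\tfrac12\|w_T\|^2+\tau\hat\rho_Q+\frac\eta2\sum_t\zeta_t^2\le1+\tau\le2\tau. \tag{18}$$

Together, (17) and (18) prove the first claim.

Since $|\hat\rho_Q|\le3\sqrt2R$, inequality (18) also gives $\frac1T\sum_t\zeta_t^2\le14R$. Expanding $\|w_{t+1}\|^2$ and summing over $t$,

$$\hat\rho_{Q,\zeta}-\hat\rho_\zeta=-\frac{\|w_T\|^2}{2\tau}+\frac\eta{2T}\sum_t\|c_t+\zeta_tb_t\|^2 .$$

The last term is at most $9\eta(1+14R)\le1$. The second claim now follows from (17). ∎

### B.3 Proof of Theorem 4

Let $d^{\mathcal D}$ be uniform on the twelve states $(\vartheta,\varepsilon_1,\varepsilon_2)\in\{0,\pi/3,2\pi/3\}\times\{\pm1\}^2$. For a constant $C$ to be chosen, set

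$$\phi=\sqrt2\,(\cos\vartheta,\sin\vartheta),\qquad \psi=\big(2\sin2\vartheta+C\varepsilon_1,\ \ \tfrac12+\cos2\vartheta+C\varepsilon_2\big).$$

Then $\zeta_\theta=\|\theta\|^2+(\theta_1^2-\theta_2^2)\cos2\vartheta+2\theta_1\theta_2\sin2\vartheta$, and so

$$\mathbb E[\zeta_\theta]=\|\theta\|^2,\qquad \mathbb E[\zeta_\theta\psi]=(2\theta_1\theta_2,\ \theta_1^2),\qquad \alpha_Q\mathbb E[\psi\psi^\top]=\operatorname{diag}(s_1,s_2),$$

where $s_1=\alpha_Q(2+C^2)$ and $s_2=\alpha_Q(\frac34+C^2)$.

Take the reset chain with $\mu_0=\zeta_{(0,1)}\,d^{\mathcal D}$ and $r=\psi_2/\|\psi_2\|_\infty$. Then $\mathbb E_{\mu_0}[\psi]=0$, the instance is exactly realizable, and $\rho(\pi)=0$. By (16),

$$\mathcal L=\lambda(1-\|\theta\|^2)-2\omega_1\theta_1\theta_2-\omega_2\theta_1^2+\tfrac12\big(s_1\omega_1^2+s_2\omega_2^2\big).$$

The point $\theta=(1,0)$, $\omega=(0,1/s_2)$, $\lambda=-1/s_2$ is an equilibrium. At this point $\mathbb E[\zeta_\theta r]=1/\|\psi_2\|_\infty\ne0$.

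The Jacobian of the flow there splits into blocks for $(\theta_2,\omega_1)$ and $(\theta_1,\omega_2,\lambda)$:

$$\begin{pmatrix}2/s_2&-2\\2&-s_1\end{pmatrix},\qquad\begin{pmatrix}0&-2&-2\\2&-s_2&0\\2&0&0\end{pmatrix}.$$

For large $C$, the first block has negative trace and determinant $4-2s_1/s_2>0$. The second has characteristic polynomial $z^3+s_2z^2+8z+4s_2$, which is stable by the Routh–Hurwitz criterion. All eigenvalues therefore have negative real part. ∎

### B.4 Proof of Theorem 5

We first claim that the vectors

$$\big(f(a),\ af'(a),\ a^2f''(a),\ f(2a)\big),\qquad a\in\mathbb R,$$

span $\mathbb R^4$. Suppose $(v_0,v_1,v_2,v_3)$ is orthogonal to all of them. Comparing Taylor series at zero gives

$$v_0+v_1j+v_2\,j(j-1)+v_3\,2^j=0$$

whenever the $j$-th coefficient of $f$ is nonzero. There are infinitely many such $j$, so $v=0$.

We may therefore choose $a_i,\beta_i$ for $i\le4$ such that $H(\theta)=\sum_i\beta_if(a_i\theta)$ satisfies

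$$H(1)=1,\qquad H'(1)=0,\qquad H''(1)=1,\qquad H(2)=0 .$$

Choose also $a_5,a_6$ with $f(2a_5)<1<f(2a_6)$. On six states with $\phi(i)=a_i$, there is a full-support $d^{\mathcal D}$ with $\mathbb E[f(2\phi)]=1$. Take the reset chain with $\mu_0=f(2\phi)\,d^{\mathcal D}$, so that $\theta^*=2$.

For a constant $C>0$, let $\psi(i)=C\beta_i/d^{\mathcal D}(i)$ for $i\le4$, and $\psi(5)=\psi(6)=0$. Let $r=\psi/\|\psi\|_\infty$, which does not depend on $C$. Then $\mathbb E[\zeta_\theta\psi]=CH(\theta)$ and $\mathbb E_{\mu_0}[\psi]=0$. The instance is exactly realizable, with $\rho(\pi)=0$.

Put $n(\theta)=\mathbb E[\zeta_\theta]-1$ and $J(\theta)=\alpha_R\mathbb E[\zeta_\theta r]-\frac12\mathbb E[\zeta_\theta^2]$. With a disturbance $|e_t|\le1$, the flow is

$$\dot\omega=CH(\theta),\qquad\dot\lambda=n(\theta),\qquad\dot\theta=-C\omega H'(\theta)-\lambda n'(\theta)+J'(\theta)+e_t .$$

Choose $\varrho>0$ with $H''\ge\frac12$ on $I=[1-\varrho,1+\varrho]$. Then $H\ge1$ on $I$. Let $D$ bound $|n|$, $|n'|$ and $|J'|+1$ on $I$. Neither $\varrho$ nor $D$ depends on $C$.

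While $\theta$ stays in $I$, we have $\omega_t\ge Ct$ and $|\lambda_t|\le Dt$. Hence, almost everywhere,

$$\frac d{dt}|\theta_t-1|\le-\tfrac12C^2t\,|\theta_t-1|+D+D^2t .$$

Suppose $|\theta_0-1|\le\varrho/2$, and define $t_0>0$ by $Dt_0+D^2t_0^2/2=\varrho/4$. The trajectory cannot reach the boundary of $I$ by time $t_0$. If $C^2\varrho/2>D/t_0+D^2$, then after $t_0$ the right side is negative near that boundary. So the trajectory never leaves $I$, and

$$\mathbb E[\zeta_{\theta_t}r]=\frac{CH(\theta_t)}{\|\psi\|_\infty}\ge\frac C{\|\psi\|_\infty}>0\qquad\text{for all }t\ge0 .\qquad ∎$$
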